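# The Capacity of a Posterior Reservoir: Optimal Sequential Transfer by Independent Draws in Regular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential posterior transfer, each of $N$ data holders multiplies an inherited prior by its own likelihood and returns a reservoir of $B$ posterior draws. A server builds the next prior from this reservoir. We determine how closely such a chain can follow the pooled posterior when the draws are independent, the model is correctly specified, and the server may use any rule. In the $d$-dimensional Gaussian location model with $N\ge2$, the smallest achievable expected total variation error is, up to absolute constants,
$$
\min\Big\{1,\ \sqrt{\frac{d\,\min(N,B^{1/3})}{B}}+\frac{\log N}{B}\Big\}.
$$
The last term disappears if the server may retain earlier reservoirs.

For every fixed smooth, strongly identifiable model on a compact convex parameter set, a server that knows the model can make the error vanish if and only if $\log N=o(B)$. If the data are also continuous, finite-dimensional and stably determined by the likelihood, the optimal error at long horizons is again of order $\min\{1,B^{-1/3}+(\log N)/B\}$. In that case any rule whose draws keep a mean squared error of order $1/N$ needs $B/N\to\infty$. Finally, for uniformly analytic log-likelihoods on a cube of fixed dimension, we give an explicit rule that does not use the sampling model and needs only polylogarithmically many draws.

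## 1 Introduction

Bayesian updating allows evidence to be combined one data holder at a time, with each posterior serving as the next prior. This suits federated studies, in which records cannot leave the participant or institution that collected them. The posterior, however, is usually available only as Monte Carlo draws. A prior must be rebuilt from these draws at every stage, and later holders inherit the error of each reconstruction.

Zhong, Ji and Zheng (2024) developed this approach into Federated Latent Graph MCMC (FLaG-MCMC). They rebuild the prior by kernel smoothing and sample the update with a graph-guided Markov chain. Their consistency theorem fixes the number of holders $N$ and lets the reservoir size $B$ diverge. For long sequences they recommend a moment-preserving kernel, and their mobile health analysis passes $10^6$ draws through $40$ participants. Whether the approach can serve large populations depends on a question that this theory leaves open: how large must the reservoir be for $N$ holders, if the prior is rebuilt in the best possible way?

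A rough calculation suggests that $B$ must exceed $N$. At stage $i$ the posterior has variance of order $1/i$, and one more holder moves its mean by order $1/i$. A reservoir locates that mean only to within $(iB)^{-1/2}$. Once $i$ exceeds $B$, the new evidence is smaller than the Monte Carlo noise.

We show that this barrier applies to every reconstruction that keeps the posterior's second moment at its proper order, and that other reconstructions overcome it by an exponential margin. The idea is to place a small prior mass $w$ away from the posterior bulk. Draws that land there measure the new likelihood with error $(wB)^{-1/2}$, however concentrated the posterior has become. A further atom of mass $w$ records the accumulated evidence in its location, which Bayes' rule cannot move. Balancing $w$ against $(wB)^{-1/2}$ gives error $B^{-1/3}$, and the atom survives for a number of stages exponential in $wB$. Our lower bounds show that neither order can be improved.

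**Contributions.** All results concern independent draws and expected total variation error under a correctly specified model. First, in the Gaussian location model we find the optimal error simultaneously in $N$, $B$ and $d$. The reservoir size needed for a small error $\varepsilon$ is, up to absolute constants,
$$
\min\Big\{\frac{dN}{\varepsilon^2},\ \frac{d^{3/2}}{\varepsilon^3}\Big\}+\frac{\log N}{\varepsilon}. \tag{1}
$$
Second, for each known regular model on a compact convex parameter set, we prove that consistent transfer is possible exactly when $\log N=o(B)$. Under a further continuity condition on the data, we obtain matching rates at long horizons and prove the second-moment barrier. Third, for analytic log-likelihoods in fixed dimension, we give a rule with a polylogarithmic reservoir that allows different, unknown sampling laws across holders.

**Related work.** The closest result is the fixed-horizon consistency theorem of Zhong, Ji and Zheng (2024), whose shrinkage kernel comes from West (1993) and Liu and West (2001). Carmier, Kyrgyzov and Cournède (2017) showed how repeated kernel smoothing prevents concentration in linear Gaussian models. Hooten, Johnson and Brost (2021) and Yoo, Barreto and Hooten (2026) study recursive inference from earlier draws. Time-uniform particle filter bounds, such as those of Le Gland and Oudjane (2004), rely on mixing conditions that a static parameter does not satisfy. These works analyze particular algorithms, whereas we optimize over all reconstructions.

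Lee, Choi and Chae (2025) and Lee et al. (2026) prove online Bernstein–von Mises theorems, and Ohn (2026) bounds the predictive cost of approximate updating. Their updates do not have to pass through a fresh posterior sample. Limits on learning along a chain are studied by Vives (1993), Chazelle and Wang (2016), and Prystawski, Arumugam and Goodman (2025). Vives identified the mechanism behind the calculation above: precise public beliefs hide new private evidence. Our forgetting argument is in the spirit of Hellman and Cover (1970).

The constructions borrow the defensive mixtures of Hesterberg (1995). As in consensus Monte Carlo (Scott et al., 2016), draws under a diffuse prior are used to learn about a local likelihood. Our last rule also uses polynomial summaries of log-likelihoods (Huggins, Adams and Broderick, 2017) and a harmonic-number correction familiar from entropy estimation (Grassberger, 2003).

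**Organization.** Section 2 defines the problem and the transfer rules. Section 3 states the theorems, Section 4 applies them to logistic regression, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Posterior Transfer with Probe and Memory Atoms

### 2.1 Transfer Rules and Their Error

Let $\theta^*\sim\pi_0$ on $\Theta\subseteq\mathbb R^d$. Given $\theta^*$, the local data $Y_1,Y_2,\dots$ are independent with density $p(y\mid\theta^*)$. Write $L_i(\theta)=p(Y_i\mid\theta)$, so that the pooled posterior is $\pi_i\propto\pi_0L_1\cdots L_i$.

Holder $i$ receives a probability measure $\widetilde\pi_{i-1}$ on $\Theta$, called the working prior. It forms
$$
\widehat\pi_i(d\theta)\propto L_i(\theta)\,\widetilde\pi_{i-1}(d\theta)
$$
and returns a reservoir $\mathcal R_i=(\theta^{(i)}_b)_{b=1}^B$ of conditionally independent draws from $\widehat\pi_i$. The first working prior is nonrandom. We consider two classes of measurable rules for the later ones.

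- A *reservoir rule* constructs $\widetilde\pi_i$ from $\mathcal R_i$ alone. Both kernel representations of FLaG-MCMC are of this type.
- An *archive rule* may use all of $\mathcal R_1,\dots,\mathcal R_i$.

Rules may depend on $i$, $N$, $B$, the prior and the model. The error of a rule is
$$
\operatorname{err}_N=\max_{1\le i\le N}\mathbb E\big[d_{\mathrm{TV}}(\widehat\pi_i,\pi_i)\big].
$$
Its infima over the two classes are $\mathcal E_{\mathrm{res}}(N,B)$ and $\mathcal E_{\mathrm{arc}}(N,B)$. Clearly $\mathcal E_{\mathrm{arc}}\le\mathcal E_{\mathrm{res}}$.

### 2.2 A Rule for the Gaussian Model

The *Gaussian location model* has $\pi_0=\mathcal N(0,I_d)$ and $Y_i\mid\theta^*\sim\mathcal N(\theta^*,I_d)$. Its pooled posterior is $\pi_i=\mathcal N(\mu_i,I_d/(i+1))$, where $\mu_i=(Y_1+\dots+Y_i)/(i+1)$. Set
$$
n_0=\lceil B^{1/3}\rceil,\qquad a=d^{-1/4},\qquad w=\sqrt d\,B^{-1/3}+4(\log N)/B .
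$$
Choose $0<\eta\le w/\{(N+1)\sqrt d\}$ with $a/\eta\in\mathbb Z+\frac14$.

**Algorithm 1 (Gaussian transfer rule).**

1. Put $m_0=0$. For $i\le n_0$, send $\widetilde\pi_{i-1}=\mathcal N(m_{i-1},I_d/i)$ and let $m_i$ be the average of $\mathcal R_i$. Round $m_{n_0}$ to $\eta\mathbb Z^d$.
2. For each $i>n_0$, carry out the following steps.
   - Send
   $$
   \widetilde\pi_{i-1}\propto\mathcal N(m_{i-1},I_d/i)+w\,\mathrm{Unif}\big(m_{i-1}+a\{-1,1\}^d\big)+w\,\delta_{m_{i-1}}. \tag{2}
   $$
   - Let $M_k^\pm$ count the returned cube vertices whose $k$th coordinate is $m_{i-1,k}\pm a$.
   - Compute $\widehat z_k=\frac1{2a}\log\frac{1+M_k^+}{1+M_k^-}$, rounded toward zero to a multiple of $(i+1)\eta$.
   - Put $m_i=m_{i-1}+\widehat z/(i+1)$.

We call the three parts of (2) the bulk, the probes and the memory atom. Every coordinate of an atom lies in $\eta(\mathbb Z+\{0,\pm\frac14\})$, and its residue identifies its displacement from $m_{i-1}$. Bulk draws almost surely avoid this set. One atomic draw therefore reveals $m_{i-1}$, so the update can be computed from $\mathcal R_i$ alone. If there is no such draw, the rule sends $\pi_0$. The server uses $O(Bd)$ arithmetic operations per stage.

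The *archive version* stores $m_i$, omits all rounding and takes $w=\sqrt d\,B^{-1/3}$. It does not depend on $N$.

### 2.3 Extension to General Models

Fix a finite probe set $S\subset\Theta$ and $w\in(0,1]$. Let $M_i(x)$ count the draws in $\mathcal R_i$ equal to $x\in S$. The rules below have a state $s_i$ in a countable set, computed from $s_{i-1}$ and $M_i$. The state determines a bulk distribution $\bar\pi_i$ with a Lebesgue density. Choose an injection $\iota$ from the states into $\Theta\setminus S$, and send
$$
\widetilde\pi_i\propto\bar\pi_i+w\,\mathrm{Unif}(S)+w\,\delta_{\iota(s_i)}. \tag{3}
$$
The archive version stores the state. The reservoir version reads $s_{i-1}$ from a draw of the memory atom in $\mathcal R_i$, and sends $\pi_0$ if there is none.

In the *Bayes count rule*, $s_i=(M_1,\dots,M_i)$ and $\bar\pi_i$ is the conditional law of $\theta^*$ given $s_i$ in the archive version. This is a valid recursive definition, because $M_i$ has a known multinomial law given $s_{i-1}$ and $Y_i$.

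In the *interpolation rule*, $\Theta=[-1,1]^d$ and $S=\{\cos(\pi k/J):0\le k\le J\}^d$. Let $\mathcal I$ denote interpolation on $S$ by polynomials of degree at most $J$ in each variable. Let $H(m)=\sum_{k=1}^m1/k$, with $H(0)=0$. The rule takes
$$
s_i(x)=\sum_{j\le i}H\big(M_j(x)\big),\qquad \bar\pi_i\propto\pi_0\exp(\mathcal Is_i).
$$
It makes no use of the sampling densities.

## 3 Theoretical Properties

We write $x\wedge y=\min(x,y)$, and $x\asymp y$ when $cy\le x\le Cy$. The positive constants $c,C$ never depend on $N$ or $B$. They are absolute in the Gaussian model. Elsewhere they may depend on the model, including its dimension.

**Theorem 3.1 (Optimal error in the Gaussian model).** *In the Gaussian location model, for all $d\ge1$, $N\ge2$ and $B\ge1$,*
$$
\mathcal E_{\mathrm{arc}}(N,B)\asymp1\wedge\sqrt{\frac{d\,(N\wedge B^{1/3})}{B}},\qquad
\mathcal E_{\mathrm{res}}(N,B)\asymp1\wedge\left\{\sqrt{\frac{d\,(N\wedge B^{1/3})}{B}}+\frac{\log N}{B}\right\}.
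$$
*The two versions of Algorithm 1 attain these orders.*

**Remark 1.** Solving for $B$ gives (1). The optimal error grows like $\sqrt N$ for the first $B^{1/3}$ holders. It then keeps the same order until $\log N$ reaches order $\sqrt d\,B^{2/3}$.

Next we show that the exponential horizon requires neither conjugacy nor log-concavity. Write $\ell(\theta,y)=\log p(y\mid\theta)$. Derivatives of $\ell$ are taken in $\theta$, and $|\cdot|$ is the Euclidean norm of a vector or array.

**Assumption 1.** The set $\Theta$ is compact and convex with nonempty interior. The prior has a Lebesgue density bounded above and away from zero on $\Theta$. The functions $\ell(\cdot,y)$ are $C^3$, and their derivatives of orders one to three are bounded uniformly in $(\theta,y)$. For some $c_0>0$,
$$
\mathrm{KL}\big(p(\cdot\mid\theta)\,\|\,p(\cdot\mid\theta')\big)\ge c_0|\theta-\theta'|^2\qquad\text{for all }\theta,\theta'\in\Theta .
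$$

**Theorem 3.2 (Exponential capacity).** *Suppose that Assumption 1 holds, and let $B\to\infty$. Then $\sup_N\mathcal E_{\mathrm{arc}}(N,B)\to0$. For any sequence of horizons $N_B$,*
$$
\mathcal E_{\mathrm{res}}(N_B,B)\to0\quad\text{if and only if}\quad\log N_B=o(B).
$$

**Remark 2.** Under Assumption 1 there is a constant $\kappa$ with $L_i(\theta)/L_i(\theta')\le\kappa$ for all $\theta,\theta'$. A holder can therefore turn draws from the working prior into exact independent draws from $\widehat\pi_i$ by rejection sampling, with acceptance probability at least $\kappa^{-2}$.

To obtain rates, we ask that the data vary continuously and be stably determined by the likelihood function. Put $g_{y,y'}=\ell(\cdot,y')-\ell(\cdot,y)$.

**Assumption 2.** The sample space is a subset of a Euclidean space. On some fixed cube $\mathcal Q$, the law of $Y_i$ given $\theta$ has a Lebesgue density bounded above and away from zero, uniformly in $\theta$. For all $y,y'$ in the sample space,
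$$
c|y-y'|\le\sup_\Theta|\nabla g_{y,y'}|,\qquad\max_{1\le k\le3}\sup_\Theta|\nabla^kg_{y,y'}|\le C|y-y'| .
$$

**Theorem 3.3 (Optimal error at long horizons).** *Under Assumptions 1 and 2, there is a constant $N_0$ such that the following hold.*

*(a) If $N\ge N_0$, every archive rule satisfies*
$$
\operatorname{err}_N\ge c\,\big\{1\wedge(Bv)^{-1/2}\big\},\qquad\text{where }v=\max_{N/2\le j<N}\mathbb E\int|\theta-\theta^*|^2\,\widehat\pi_j(d\theta).
$$

*(b) If $N\ge\max(N_0,B^{1/3})$, then*
$$
\mathcal E_{\mathrm{arc}}(N,B)\asymp B^{-1/3},\qquad\mathcal E_{\mathrm{res}}(N,B)\asymp1\wedge\big\{B^{-1/3}+(\log N)/B\big\}.
$$

**Remark 3.** The pooled posterior has $v=O(1/N)$. By part (a), a rule that preserves this order can be consistent only if $B/N\to\infty$, whichever density estimator it uses. Some mass far from the bulk is thus necessary for long horizons. For $N_0\le N<B^{1/3}$, the proof gives the lower bound $c\sqrt{N/B}$, but we have a matching upper bound only in the Gaussian model.

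Finally, we remove the need to know the sampling model.

**Assumption 3.** The parameter set is $\Theta=[-1,1]^d$. Holder $i$ may have its own sampling density $e^{\ell_i(\theta,y)}$, and Assumption 1 holds for every holder with common constants. The functions $\ell_i(\cdot,y)-\ell_i(0,y)$ have uniformly bounded holomorphic extensions to a fixed complex neighborhood of $\Theta$.

**Theorem 3.4 (Transfer with unknown sampling laws).** *Suppose that Assumption 3 holds. Take $w=B^{-1/3}$ and $J=\lceil C_1\log(NB)\rceil$, where $C_1\ge1$ is large enough in terms of $d$ and the neighborhood. For all $N\ge2$ and $B\ge1$, the reservoir version of the interpolation rule satisfies*
$$
\operatorname{err}_N\le C\,\{\log(NB)\}^{2d+4}\,B^{-1/3}.
$$

## 4 Application: Federated Logistic Regression

Logistic regression underlies the opioid use disorder study of Zhong, Ji and Zheng (2024). We check our assumptions for a version with bounded covariates and a Gaussian prior truncated to $\Theta=[-1,1]^d$.

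Holder $i$ observes $X_i\in\mathbb R^d$ and $Z_i\in\{-1,1\}$, with $\mathbb P(Z_i=z\mid X_i,\theta)=\sigma(zX_i^\top\theta)$ and $\sigma(t)=1/(1+e^{-t})$. The likelihood depends only on $Y_i=Z_iX_i$. This variable has density $\sigma(y^\top\theta)$ with respect to the sum of the laws of $X_i$ and $-X_i$.

The derivatives of $\ell(\theta,y)=\log\sigma(y^\top\theta)$ are uniformly bounded, and $-\nabla^2\ell\succeq c\,yy^\top$. Hence Assumption 1 holds when $\mathbb E[X_iX_i^\top]$ is nonsingular. If $X_i$ has a bounded density that is bounded away from zero on a cube, Assumption 2 also holds, because $\nabla\ell(0,y)=y/2$. For a known common covariate law, the optimal error at long horizons is then given by Theorem 3.3(b).

Under covariate shift, suppose that the covariates are uniformly bounded and that $\mathbb E[X_iX_i^\top]\succeq cI_d$ for every $i$. Since $\log\sigma$ is holomorphic on the strip $|\operatorname{Im}t|<\pi$, Assumption 3 holds. Theorem 3.4 gives consistent transfer with a reservoir polylogarithmic in $N$, without knowledge of any covariate law.

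## 5 Discussion and Conclusions

In regular models, a reservoir can carry far more data holders than it has draws. This requires a working prior designed to measure the next likelihood as well as to approximate the current posterior. Theorem 3.3(a) shows that better density estimation alone cannot achieve it.

Several limits should be kept in view. The lower bounds concern independent draws, and they do not apply to holders who send gradients, weights or deliberately dependent samples. The upper bounds concern total variation, so the atoms should be removed before moments are computed. The probes reveal an estimate of each local likelihood and offer no privacy guarantee. The Bayes count rule establishes what is possible in principle: it needs integration over the sample space, and its memory atom needs increasing numerical precision. The interpolation rule is explicit, but its grid grows exponentially with $d$. Finding efficient rules with polynomial dependence on $d$ outside the Gaussian model is a natural next problem.

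## Appendix A: Proofs of Theoretical Results

Let $\mathcal G_i$ be generated by $Y_1,\dots,Y_i,\mathcal R_1,\dots,\mathcal R_i$. The conditional law of $\theta^*$ given $\mathcal G_i$ is $\pi_i$. We use the elementary bounds
$$
c\Big(1\wedge\frac{|m-m'|}{\sigma}\Big)\le d_{\mathrm{TV}}\big(\mathcal N(m,\sigma^2I_d),\mathcal N(m',\sigma^2I_d)\big)\le\frac{|m-m'|}{2\sigma}. \tag{4}
$$

### A.1 Preliminary Lemmas

**Lemma 1.** *If $M$ is binomial with mean $\lambda>0$, then $\mathbb E[(M+1)^{-1}]\le1/\lambda$ and $\mathbb E\log^2\{(M+1)/\lambda\}\le1/\lambda$.*

*Proof.* For $M\sim\mathrm{Bin}(B,p)$, the first expectation equals $\{1-(1-p)^{B+1}\}/\{(B+1)p\}$. The second bound then follows from $\log^2x\le x+x^{-1}-2$. ∎

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be random vectors that are independent and symmetric given some $\sigma$-field. If $\mathbb P(|Z_j|\ge r)\ge p$ for $m$ of the indices, then $\mathbb P\big(|\sum_jZ_j|\ge r\sqrt{pm}/2\big)\ge p/24$.*

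*Proof.* With probability at least $p/2$, at least $pm/2$ of these $m$ vectors have norm at least $r$. Multiplying the vectors by independent random signs preserves their joint law. Given the vectors, the signed sum $U$ has $\mathbb E|U|^2=\sum_j|Z_j|^2$ and $\mathbb E|U|^4\le3(\mathbb E|U|^2)^2$. By the Paley–Zygmund inequality, $|U|^2\ge\frac12\sum_j|Z_j|^2$ with conditional probability at least $1/12$. ∎

**Lemma 3.** *Fix an archive rule and a measurable map $\phi$, and let*
$$
\mathcal H=\sigma\big(\theta^*,\,Y_N,\,\mathcal R_1,\dots,\mathcal R_{N-1},\,\phi(Y_1),\dots,\phi(Y_{N-1})\big).
$$
*Given $\mathcal H$, the variables $Y_1,\dots,Y_{N-1}$ are independent. The conditional law of $Y_j$ is its law given $\theta^*,\mathcal R_1,\dots,\mathcal R_j,\phi(Y_j)$. If $Y'$ is a conditionally independent copy of the data given $\mathcal H$, with pooled posterior $\pi_N'$, then*
$$
\mathbb E\,d_{\mathrm{TV}}(\pi_N,\pi_N')\le2\operatorname{err}_N .
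$$

*Proof.* Given $\theta^*$, $Y_N$ and the first $N-1$ reservoirs, the density of the other data is proportional to
$$
\prod_{j<N}\left[p(y_j\mid\theta^*)\prod_{b=1}^B\frac{p(y_j\mid\theta_b^{(j)})}{\int p(y_j\mid\theta)\,\widetilde\pi_{j-1}(d\theta)}\right]. \tag{5}
$$
Conditioning on each $\phi(Y_j)$ preserves the product form. Finally, $\widehat\pi_N$ is $\mathcal H$-measurable, so $(\widehat\pi_N,\pi_N')$ has the same law as $(\widehat\pi_N,\pi_N)$. The triangle inequality completes the proof. ∎

**Lemma 4.** *Let $A,b,p>0$. Suppose that for all $N\ge N_1$ and $1\le k\le N/2$ there is a coupling of two data sequences, each with the model law, that agree after stage $k$ and satisfy*
$$
\max_{N/2<i\le N}\mathbb E\,d_{\mathrm{TV}}(\pi_i,\pi_i')\le A\sqrt{k/N},\qquad\mathbb P\big(d_{\mathrm{TV}}(\pi_N,\pi_N')\ge b\sqrt{k/N}\big)\ge p .
$$
*Then $\mathcal E_{\mathrm{res}}(N,B)\ge c\{1\wedge(\log N)/B\}$ whenever $N\ge\max(N_0,B^2)$. Here $c$ and $N_0$ depend only on $A,b,p,N_1$.*

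*Proof.* Put $\zeta=1\wedge\{(\log N)/B\}$ and $c_1=p/\{32(A+2)\}$. Take $k=\lfloor c_1^2\zeta^2N\rfloor$ and $\delta=\sqrt{k/N}$. Since $N\ge B^2$, we have $\zeta^2N\ge N\wedge\log^2N$. Thus $c_1\zeta/2\le\delta\le c_1\zeta$ for large $N$. It suffices to consider a reservoir rule with $\operatorname{err}_N\le\delta$.

Given both data sequences, run the rule on each. At every stage, draw $B$ independent pairs from a maximal coupling of $\widehat\pi_i$ and $\widehat\pi_i'$. For each of the $m$ stages with $N/2<i<N$,
$$
\mathbb E\,d_{\mathrm{TV}}(\widehat\pi_i,\widehat\pi_i')\le(A+2)\delta\le p\zeta/32 .
$$
Call such a stage favorable if this distance is at most $\zeta/4$. By two applications of Markov's inequality, at least $m/2$ stages are favorable with probability at least $1-p/4$.

Whether a stage is favorable is known before its draws are made. At a favorable stage, the reservoirs coincide with conditional probability at least $(1-\zeta/4)^B\ge e^{-\zeta B/2}\ge N^{-1/2}$. Hence they coincide at one of the $m$ stages, except with probability at most
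$$
p/4+(1-N^{-1/2})^{m/2}\le p/2
$$
for large $N$. From then on the runs agree, because the rule uses only the latest reservoir and the remaining data are equal. With probability at least $p/2$ we therefore have both $\widehat\pi_N=\widehat\pi_N'$ and $d_{\mathrm{TV}}(\pi_N,\pi_N')\ge b\delta$. It follows that $2\operatorname{err}_N\ge pb\delta/2$. ∎

### A.2 Proof of Theorem 3.1: Upper Bounds

Until Step 4 we let the server remember $m_i$. Steps 1–3 apply to both versions of Algorithm 1. Put $D_i=(i+1)(m_i-\mu_i)$. The Gaussian part of $\widehat\pi_i$ has the same covariance as $\pi_i$, and its mean is $\mu_i+D_{i-1}/(i+1)$. By (4), its distance from $\pi_i$ is at most $|D_{i-1}|/\sqrt{i+1}$.

**Step 1: the initial stages.** Before any rounding, $D_0=0$ and, for $i\le n_0$, the increments $D_i-D_{i-1}$ are independent $\mathcal N(0,(i+1)I_d/B)$ variables. Hence $\mathbb E|D_i|^2\le d(i+1)^2/B$, and the error at stage $i\le n_0$ is at most $\sqrt{di/B}$. This proves the upper bounds for $N\le n_0$.

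For $N>n_0$, it remains to bound the error by $Cw$. We may assume that $w$ is below a small absolute constant, since otherwise the bound is trivial. In particular $n_0\ge12\sqrt d$. Rounding changes $D_{n_0}$ by at most $w$, so
$$
\mathbb E|D_{n_0}|^2\le Cw^2n_0. \tag{6}
$$

**Step 2: one later stage.** Fix $i>n_0$, and put $z=Y_i-m_{i-1}$ and $e=\widehat z-z$. Then $D_i=D_{i-1}+e$. Given $\mathcal G_{i-1}$,
$$
z\sim\mathcal N\big(u,(1+1/i)I_d\big),\qquad u=-D_{i-1}/i .
$$
Write $\mathbb E_u$ for expectation over this $z$ and the new reservoir. The posterior masses of the bulk, the probes and the memory atom are proportional to $G$, $wV$ and $w$, where
$$
G=(1+1/i)^{-d/2}\exp\frac{|z|^2}{2(i+1)},\qquad V=\prod_{k=1}^de^{-a^2/2}\cosh(az_k).
$$
We claim that, for $|p|\le6$,
$$
\mathbb E_0G^p\le C,\qquad\mathbb E_0V^p\le C,\qquad\mathbb E_0\log^8G\le Cd^4/i^8. \tag{7}
$$
When $u=0$, we have $\log G=(\chi_d^2-d)/(2i)+O(d/i^2)$ and
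$$
\mathbb E_0G^p=(1-p/i)^{-d/2}(1+1/i)^{-pd/2}\le\exp(Cd/i^2).
$$
These give the two claims about $G$. For $V$, let $X=\log\cosh(az_1)-a^2/2$. From $x^2/2-x^4/12\le\log\cosh x\le x^2/2$ we get $|\mathbb E_0X|\le C(a^2/i+a^4)\le C/d$. Also $|X|\le a^2(1+z_1^2)/2$ and $|X|\le1+|z_1|$. Therefore
$$
\mathbb E_0\exp(pX)\le1+p\,\mathbb E_0X+p^2\,\mathbb E_0\big[X^2\exp|pX|\big]\le1+C/d .
$$
Independence of the coordinates completes the proof of (7).

Now suppose $|u|\le1$. The density $\rho_u$ of the law of $z$ relative to its law at $u=0$ satisfies $\mathbb E_0\rho_u^2\le\exp|u|^2$. Thus $\mathbb E_uF\le C(\mathbb E_0F^2)^{1/2}$ for $F\ge0$. Together with (7) and Hölder's inequality, this gives
$$
\mathbb E_u\frac{(G+V+1)\cosh^2(az_k)}{V}\le C,\qquad\mathbb E_u\frac{V+1}{G}\le C,\qquad\mathbb E_u\big[(G+1)1_{\{G>3\}}\big]\le\frac{Cd}{i^2}. \tag{8}
$$
The last bound uses $\mathbb P_0(G>3)\le\mathbb E_0\log^8G$.

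Let $q=wV/(G+wV+w)$. Given $z$, the count $M_k^\pm$ is binomial with mean
$$
\lambda_k^\pm=\frac{Bq\exp(\pm az_k)}{2\cosh(az_k)} .
$$
Since $\log(\lambda_k^+/\lambda_k^-)=2az_k$, Lemma 1 bounds the conditional mean squared error of the unrounded $\widehat z_k$ by $2\cosh^2(az_k)/(a^2Bq)$. Rounding changes $\widehat z$ by at most $w$. By (8) and $w^3\ge d^{3/2}/B$,
$$
\mathbb E_u|e|^2\le2w^2+\frac{Cd^{3/2}}{wB}\le Cw^2 .
$$
The symmetry $z\mapsto-z$ gives $\mathbb E_0e=0$. Hence $|\mathbb E_ue|=|\mathbb E_0[e(\rho_u-1)]|\le Cw|u|$. Because $w$ is small, on the event $|D_{i-1}|\le i$ we obtain
$$
\mathbb E\big[|D_i|^2\mid\mathcal G_{i-1}\big]\le\Big(1+\frac1{2i}\Big)|D_{i-1}|^2+Cw^2. \tag{9}
$$

**Step 3: accumulation.** Let $\tau$ be the first $i\ge n_0$ with $|D_i|>i+1$. Induction using (6) and (9) gives $\mathbb E[|D_i|^21_{\{\tau\ge i\}}]\le Cw^2i$, since $(1+\frac1{2i})(i-1)\le i-\frac12$.

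By (9), the process $|D_{i\wedge\tau}|^2/\{(i\wedge\tau)+1\}^2$ has expected increment at most $Cw^2/(i+1)^2$ at stage $i$. It exceeds one from time $\tau$ onward, so $\mathbb P(\tau\le N)\le Cw^2$.

The atoms of $\widehat\pi_i$ have total mass at most $w(V+1)/G$. Using (8), for $n_0<i\le N$ we conclude that
$$
\mathbb E\,d_{\mathrm{TV}}(\widehat\pi_i,\pi_i)\le\mathbb P(\tau<i)+\mathbb E\Big[\Big(\frac{w(V+1)}G+\frac{|D_{i-1}|}{\sqrt{i+1}}\Big)1_{\{\tau\ge i\}}\Big]\le Cw .
$$
This proves the archive bound.

**Step 4: removing the server's memory.** The reservoir version agrees with the process above until a reservoir after stage $n_0$ contains no atom. The atoms have posterior mass at least $w/(G+1)$. For $|u|\le1$, the conditional probability of missing them is at most
$$
\mathbb E_u\exp\Big(-\frac{wB}{G+1}\Big)\le\exp(-wB/4)+\frac{Cd}{wB\,i^2},
$$
by (8) and $\exp(-x)\le1/x$. The total probability of failure is therefore at most
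$$
Cw^2+N\exp(-wB/4)+\frac{Cd}{wBn_0}\le Cw .
$$
Here we used $N\exp(-wB/4)\le\exp(-B^{2/3}/4)\le4w$ and $d\le w^2B^{2/3}$. ∎

### A.3 Proof of Theorem 3.1: Lower Bounds

Fix an archive rule, and put $\varepsilon=\operatorname{err}_N$ and $\gamma=1/100$. We may assume $\varepsilon\le\gamma/4$. Define
$$
T=\gamma\min\{d^{-1/2},N/(2d)\},\qquad\Gamma=\varepsilon\sqrt d+d/N .
$$
Note that $T\ge\gamma/d$. Fix $j$ with $N/2\le j<N$, and write $Y=Y_j$. Let
$$
\psi(y)=\log\int e^{\theta^\top y-|\theta|^2/2}\,\widetilde\pi_{j-1}(d\theta).
$$
For any working prior, $\psi$ is finite, smooth and convex. Let $W$ be a standard Brownian motion in $\mathbb R^d$, independent of everything else, and put
$$
K_s=\psi(Y+W_s)-\psi(Y)-\nabla\psi(Y)^\top W_s\ge0 .
$$
This is the Kullback–Leibler divergence between the holder's posteriors at the data values $Y$ and $Y+W_s$. The next lemma shows that accuracy limits how sensitive the draws can be to the data. The interplay of convexity with the scale $d^{-1/2}$ is analogous to that in Ball's (1993) bound on Gaussian surface area.

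**Lemma 5.** *There is an absolute constant $C$ such that $\mathbb P(K_s>Cs\Gamma)\le12\gamma$ for every $0<s\le T$.*

*Proof.* Define $\psi_0$ like $\psi$, with $\pi_{j-1}$ in place of $\widetilde\pi_{j-1}$. It is quadratic with Hessian $I_d/(j+1)$. Let $P_y$ and $Q_y$ be the updates of $\widetilde\pi_{j-1}$ and $\pi_{j-1}$ by the observation $y$. Put $t(y)=d_{\mathrm{TV}}(P_y,Q_y)$, so that $\mathbb E\,t(Y)\le\varepsilon$.

For two points $y,y'$, define
$$
r(\theta)=e^{\theta^\top(y'-y)-\psi_0(y')+\psi_0(y)},\qquad\Delta=(\psi-\psi_0)(y')-(\psi-\psi_0)(y).
$$
Then $dQ_{y'}/dQ_y=r$ and $dP_{y'}/dP_y=re^{-\Delta}$. As in bridge sampling (Meng and Wong, 1996),
$$
e^\Delta=\frac{\int(1\wedge r)\,dP_y}{\int(1\wedge r^{-1})\,dP_{y'}} .
$$
With $Q$ in place of $P$, both integrals equal $1-d_{\mathrm{TV}}(Q_y,Q_{y'})$. By (4), this is at least $1/2$ when $|y-y'|^2\le j+1$. If also $t(y),t(y')\le1/4$, it follows that
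$$
\Delta\le4\{t(y)+t(y')\}. \tag{10}
$$

Given $\mathcal G_{j-1}$, the variable $Y$ is Gaussian with covariance $(1+1/j)I_d$. By Pinsker's inequality, for $u\le T$,
$$
d_{\mathrm{TV}}\big(\mathrm{Law}(Y+W_u\mid\mathcal G_{j-1}),\mathrm{Law}(Y\mid\mathcal G_{j-1})\big)\le u\sqrt{d/8}\le\gamma. \tag{11}
$$
Markov's inequality and (11) show that, with probability at least $1-4\gamma$,
$$
t(Y)\le\varepsilon/\gamma,\qquad t(Y+W_T)\le\varepsilon/\gamma,\qquad|W_T|^2\le Td/\gamma\le j .
$$
Put
$$
X_u=\psi(Y+W_u)-\psi(Y)-\nabla\psi_0(Y)^\top W_u,\qquad x=\frac{8\varepsilon}\gamma+\frac{Td}{\gamma N}.
$$
With $y=Y$ and $y'=Y+W_T$, we have $X_T=\Delta+|W_T|^2/\{2(j+1)\}$. Thus (10) gives $\mathbb P(X_T\ge x)\le4\gamma$.

Let $\tau$ be the first time at which $X$ reaches $x$. Given $\mathcal G_{j-1}$ and $Y$, the process $X_u$ is a fixed convex function of $W_u$. On $\{\tau\le T\}$, its tangent plane at $W_\tau$ and the strong Markov property show that $X_T\ge x$ with conditional probability at least $1/2$. Hence $\mathbb P(\tau\le T)\le8\gamma$.

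By Itô's formula, both $X-A$ and $K-A$ are local martingales, where
$$
A_u=\frac12\int_0^u\operatorname{tr}\nabla^2\psi(Y+W_v)\,dv
$$
is nondecreasing. Since $X_{u\wedge\tau}\le x$, localization and monotone convergence give $\mathbb EA_{T\wedge\tau}\le x$. Therefore $\mathbb P(A_T>x/\gamma)\le9\gamma$.

Put $b=2xs/(\gamma^2T)$, and consider the first $\lfloor T/s\rfloor\ge T/(2s)$ consecutive intervals of length $s$. When $A_T\le x/\gamma$, the increment of $A$ exceeds $b$ on at most a fraction $\gamma$ of them. Thus some deterministic $u\le T$ satisfies $\mathbb P(A_{u+s}-A_u>b)\le10\gamma$. By (11) and the independence of Brownian increments, $\mathbb P(A_s>b)\le11\gamma$.

Finally, let $\tau'=\inf\{u:A_u>b\}$. Since $K\ge0$, localization and Fatou's lemma give $\mathbb EK_{s\wedge\tau'}\le b$. Hence $\mathbb P(K_s>b/\gamma)\le12\gamma$. The lemma follows because $x/T\le C\Gamma$. ∎

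**Step 1: each observation remains uncertain.** Apply Lemma 3 with constant $\phi$. By (5), the conditional density of $Y$ given $\mathcal H$ is
$$
g(y)\propto\exp\Big\{-\tfrac12|y-\theta^*|^2+y^\top\sum_b\theta_b^{(j)}-B\psi(y)\Big\}.
$$
Consequently,
$$
\log\frac{g(Y+W_s)}{g(Y)}=\nabla\log g(Y)^\top W_s-\tfrac12|W_s|^2-BK_s .
$$
Take $s=c_2\min\{1/d,\ d/(B\Gamma)\}$, where $c_2\le\gamma$ is a small absolute constant. Then $s\le T$, and Lemma 5 gives $\mathbb P(BK_s>d)\le12\gamma$. Also $\mathbb P(|W_s|^2>2d)\le\gamma$, and the linear term is nonnegative with probability at least $1/2$. The event
$$
F=\{g(Y+W_s)\ge e^{-2d}g(Y)\}
$$
therefore has probability at least $1/2-13\gamma$.

A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. The convolution of $g$ with the law of $W_s$ is bounded by $(2\pi s)^{-d/2}$. Hence
$$
\mathbb P\big(F,\ |Y-Y_j'|\le\rho\mid\mathcal H,Y_j'\big)\le e^{2d}\int_{|y-Y_j'|\le\rho}\mathbb E_W\,g(y+W_s)\,dy\le\Big(\frac{e^5\rho^2}{sd}\Big)^{d/2}.
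$$
With $\rho^2=\gamma^2e^{-5}sd$, the right side is at most $\gamma$. Thus $\mathbb P(|Y_j-Y_j'|\ge\rho)\ge1/3$.

**Step 2: the uncertainties add.** Step 1 holds for $\lfloor N/2\rfloor$ indices $j$. By Lemma 2, $|\sum_j(Y_j-Y_j')|\ge c\rho\sqrt N$ with probability at least $c$. Lemma 3 and (4) now give $\varepsilon\ge c\rho$, that is,
$$
\varepsilon^2\ge c\min\Big\{1,\ \frac{d^2}{B(\varepsilon\sqrt d+d/N)}\Big\}.
$$
So at least one of $\varepsilon\ge c$, $\varepsilon^2\ge cdN/B$ and $\varepsilon^3\ge cd^{3/2}/B$ holds. This is the lower bound for $\mathcal E_{\mathrm{arc}}$.

**Step 3: the logarithmic term.** Replace the first coordinates of $Y_1,\dots,Y_k$ by independent copies given $\theta^*$. The sum of the data changes by an $\mathcal N(0,2k)$ variable in one coordinate. By (4), the hypotheses of Lemma 4 hold with absolute constants. Thus $\mathcal E_{\mathrm{res}}\ge c\{1\wedge(\log N)/B\}$ for $N\ge\max(N_0,B^2)$. For smaller $N$ we have $(\log N)/B\le CB^{-1/2}$, so Step 2 gives the same bound. Combining it with $\mathcal E_{\mathrm{res}}\ge\mathcal E_{\mathrm{arc}}$ proves the theorem. ∎

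### A.4 Proof of Theorem 3.2

We use the following consequence of Hoeffding's inequality and Dudley's entropy bound (Vershynin, 2018, Theorem 8.1.6). Let $F_1,\dots,F_n$ be independent centered random functions on $\Theta$, with values in a fixed Euclidean space. If each is bounded by $b$ and is $b$-Lipschitz, then
$$
\mathbb E\sup_\Theta\Big|\sum_jF_j\Big|^4\le Cb^4n^2. \tag{12}
$$

At stage $n$, put $u=\sqrt n(\theta-\theta^*)$ and
$$
\Lambda(\theta)=\sum_{j\le n}\{\ell(\theta,Y_j)-\ell(\theta^*,Y_j)\},\qquad\xi=1+n^{-1/2}\sup_\Theta\big|\nabla\Lambda-\mathbb E[\nabla\Lambda\mid\theta^*]\big| .
$$
For a $C^2$ function $f$, define
$$
\pi_n^f\propto\pi_ne^f,\qquad\alpha=n^{-1/2}|\nabla f(\theta^*)|,\qquad\beta=n^{-1}\sup_\Theta|\nabla^2f| .
$$

**Lemma 6.** *Under Assumption 1, the following hold. They remain valid for holder-specific densities that satisfy Assumption 1 with common constants.*

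*(a) $\mathbb E\xi^4\le C$ and $\int|u|^2d\pi_n\le C\xi^2$.*

*(b) $d_{\mathrm{TV}}(\pi_n,\pi_n^f)\le C\xi^2(\alpha+\beta)$.*

*(c) Let $f$ be random, with $\mathbb P(\alpha\ge\delta)\ge p>0$ and $\mathbb E\beta\le A\delta/\sqrt n$ for some $\delta\in(0,1]$. If $n$ is large enough in terms of $p$, $A$ and the model, then $\mathbb P\{d_{\mathrm{TV}}(\pi_n,\pi_n^f)\ge c_p\delta\}\ge p/2$, where $c_p>0$ depends only on $p$ and the model.*

*Proof.* By convexity of $\Theta$, for $0<\rho\le1$ the set $\{|u|\le\rho\}\cap\sqrt n(\Theta-\theta^*)$ contains a ball of radius $c\rho$.

(a) The bound on $\xi$ follows from (12). The log-likelihood ratios are uniformly Lipschitz, so the divergence in Assumption 1 is at most the $\chi^2$ divergence and hence at most $C|\theta-\theta'|^2$. Therefore
$$
-C|u|^2-\xi|u|\le\Lambda\le-c_0|u|^2+\xi|u| . \tag{13}
$$
Integrating over $|u|\le1/\xi$ gives $\int e^\Lambda du\ge c\xi^{-d}$. For $|u|>2\xi/c_0$ we have $\Lambda\le-c_0|u|^2/2$. This region contributes at most $Ce^{-c\xi^2}$ to $\int|u|^2e^\Lambda du$. Since the prior density is bounded above and below, (a) follows.

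(b) The claim is trivial unless $\alpha\le1$ and $\beta\le c_0$. We have
$$
|f(\theta)-f(\theta^*)|\le\alpha|u|+\beta|u|^2/2 .
$$
Thus $\Lambda+f-f(\theta^*)$ satisfies (13) with $c_0/2$, $2\xi$ and a larger $C$, and the moment bound in (a) also holds for $\pi_n^f$. Marginalization does not increase total variation, so
$$
\begin{aligned}
d_{\mathrm{TV}}(\pi_n,\pi_n^f)&\le d_{\mathrm{TV}}(\pi_n\otimes\pi_n^f,\ \pi_n^f\otimes\pi_n)=\iint\big(1-e^{f(\theta)-f(\theta')}\big)_+\,\pi_n(d\theta)\,\pi_n^f(d\theta')\\
&\le\int|f-f(\theta^*)|\,d(\pi_n+\pi_n^f)\le C\xi^2(\alpha+\beta).
\end{aligned}
$$

(c) Choose $R$, depending only on $p$ and the model, with $\mathbb P(\xi>R)\le p/4$. Let $U$ be a ball of radius $c$ in $\{|u|\le1\}\cap\sqrt n(\Theta-\theta^*)$. If $\xi\le R$, then (13) bounds the density of $u$ under $\pi_n$ below by some $c_R>0$ on $U$.

On $U$, the function $\log(d\pi_n^f/d\pi_n)$ is within $\beta/2$ of an affine function $l(u)$ with $|\nabla l|=\alpha$. Pairing opposite points of $U$ shows that $\int_U(1\wedge|l|)\,du\ge c(1\wedge\alpha)$. Since $|e^x-1|\ge(1\wedge|x|)/2$,
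$$
d_{\mathrm{TV}}(\pi_n,\pi_n^f)\ge c_R'\{(1\wedge\alpha)-C\beta\}.
$$
With probability at least $p/2$, we have $\alpha\ge\delta$, $\xi\le R$ and $\beta\le4A\delta/(p\sqrt n)$. This proves (c). ∎

**Step 1: choosing the probes.** Write $\|g\|=\sup_\Theta(|\nabla g|+|\nabla^2g|)$ and $\operatorname{osc}_Sg=\max_Sg-\min_Sg$. For each $\gamma>0$, there are a finite set $S\subset\Theta$ and a constant $C_\gamma$ such that every $C^3$ function satisfies
$$
\|g\|\le\gamma\max_{1\le k\le3}\sup_\Theta|\nabla^kg|+C_\gamma\operatorname{osc}_Sg . \tag{14}
$$
To see this, scale the maximum to one. By the Arzelà–Ascoli theorem, such functions are relatively compact in $C^2$ modulo constants. Hence there is $\gamma'>0$ for which $\operatorname{osc}_\Theta g\le2\gamma'$ implies $\|g\|\le\gamma$. Let $S$ be a $\gamma'/2$-net. If $\operatorname{osc}_Sg\le\gamma'$, then $\|g\|\le\gamma$. Otherwise $\|g\|\le2\le2\operatorname{osc}_Sg/\gamma'$.

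Use this $S$ in (3), and let $\kappa$ be as in Remark 2. In the archive version, at every stage,
$$
\widehat\pi_j(\text{atoms})\le2\kappa w,\qquad\min_{x\in S}\widehat\pi_j(\{x\})\ge\frac w{3\kappa|S|},\qquad\widehat\pi_j(\text{memory atom})\ge\frac w{3\kappa}. \tag{15}
$$
In particular, the reservoir and archive versions can be coupled to agree through stage $N$, except with probability at most $Ne^{-wB/(3\kappa)}$.

**Step 2: the upper bound.** Consider the archive version of the Bayes count rule. Let $k_j(y)$ be the probability of the observed counts $M_j$ given $s_{j-1}$ and $Y_j=y$. With $\nu$ the dominating measure of the model, define
$$
\bar\ell_j(\theta)=\log\int k_j(y)e^{\ell(\theta,y)}\nu(dy),\qquad\nu_{j,\theta}(dy)=k_j(y)e^{\ell(\theta,y)-\bar\ell_j(\theta)}\nu(dy).
$$
Then $\bar\pi_{n-1}\propto\pi_0\exp\sum_{j<n}\bar\ell_j$. The normalized continuous part of $\widehat\pi_n$ is therefore $\pi_n^f$, where
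$$
f=\sum_{j<n}f_j,\qquad f_j=\bar\ell_j-\ell(\cdot,Y_j).
$$

The measure $\nu_{j,\theta^*}$ is the law of $Y_j$ given $(\theta^*,s_j)$. Let $Y_j'$ be a conditionally independent draw from it. For $x,x'\in S$, Lemma 1 and (15) show that
$$
\log\frac{1+M_j(x)}{1+M_j(x')}
$$
estimates $\ell(x,Y_j)-\ell(x',Y_j)$ with mean squared error at most $C|S|/(wB)$. The same holds with $Y_j'$ in place of $Y_j$, because their joint laws with $s_j$ agree. Thus $\mathbb E(\operatorname{osc}_Sg_{Y_j,Y_j'})^2\le C_\gamma/(wB)$, and (14) gives
$$
\big(\mathbb E\|g_{Y_j,Y_j'}\|^2\big)^{1/2}\le\delta:=C\gamma+C_\gamma(wB)^{-1/2}. \tag{16}
$$

Differentiation under the integral yields
$$
\nabla\bar\ell_j=\int\nabla\ell\,d\nu_{j,\theta},\qquad\nabla^2\bar\ell_j=\int\nabla^2\ell\,d\nu_{j,\theta}+\operatorname{Cov}_{\nu_{j,\theta}}(\nabla\ell).
$$
The covariance has norm at most $\int\|g_{Y_j,y}\|^2\nu_{j,\theta}(dy)$. Moreover, $\|g_{y,y'}\|\le C$ and $\nu_{j,\theta}\le\kappa^2\nu_{j,\theta^*}$. It follows that
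$$
\|f_j\|\le C\int\|g_{Y_j,y}\|\,\nu_{j,\theta^*}(dy),
$$
so $\mathbb E\|f_j\|^2\le C\delta^2$ and $\mathbb E\beta^2\le C\delta^2$.

Next, $\nabla\bar\ell_j(\theta^*)=\mathbb E[\nabla\ell(\theta^*,Y_j)\mid\theta^*,s_j]$. Given $(\theta^*,\mathcal G_{j-1})$, the law of $(Y_j,M_j)$ depends only on $(\theta^*,s_{j-1})$. The vectors $\nabla f_j(\theta^*)$ are therefore martingale differences, and $\mathbb E\alpha^2\le C\delta^2$. Lemma 6, the Cauchy–Schwarz inequality and (15) now give
$$
\sup_{n\ge1}\mathbb E\,d_{\mathrm{TV}}(\widehat\pi_n,\pi_n)\le C(w+\gamma)+C_\gamma(wB)^{-1/2}, \tag{17}
$$
where $C$ does not depend on $\gamma$.

For the archive claim, take $w=B^{-1/3}$. Let $B\to\infty$ and then $\gamma\to0$. For the reservoir claim, take
$$
w=B^{-1/3}+3\kappa(\log N)/B. \tag{18}
$$
If $\log N=o(B)$, then $w\to0$ and $wB\to\infty$. The probability of losing the state is at most $\exp\{-B^{2/3}/(3\kappa)\}$. The same limits prove sufficiency.

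**Step 3: the lower bound.** For $1\le k\le N/2$, replace $Y_1,\dots,Y_k$ by independent copies $Y_j'$ given $\theta^*$. For $N/2<i\le N$, the new pooled posterior is $\pi_i^f$ with $f=\sum_{j\le k}g_{Y_j,Y_j'}$. At these stages, (12) gives
$$
\mathbb E\alpha^2\le Ck/N,\qquad\mathbb E\beta^2\le Ck/N^2 .
$$
Lemma 6(a) and (b) then give the first hypothesis of Lemma 4.

Almost surely $\theta^*$ is an interior point. The covariance of the score there is the Hessian of the Kullback–Leibler divergence, so it is at least $2c_0I_d$. The score is also bounded. Hence $|\nabla g_{Y_j,Y_j'}(\theta^*)|\ge c$ with probability at least $c$. By Lemma 2, at stage $N$ we have $\alpha\ge c\sqrt{k/N}$ with probability at least $c$. Lemma 6(c) gives the second hypothesis of Lemma 4. Therefore
$$
\mathcal E_{\mathrm{res}}(N,B)\ge c\{1\wedge(\log N)/B\}\qquad\text{for }N\ge\max(N_0,B^2). \tag{19}
$$
If $(\log N_B)/B$ is bounded away from zero along a subsequence, then (19) eventually applies along it. This proves necessity. ∎

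### A.5 Proof of Theorem 3.3

**Step 1: part (a).** We pair nearby data values, as in the method of Assouad (1983). Cut $\mathcal Q$ along one coordinate into an even number of slabs of width $\delta\le1$. Group the slabs into adjacent pairs, and let $T$ exchange the two slabs of each pair by translation. Let $T$ be the identity elsewhere, including on slab boundaries.

Apply Lemma 3 with $\phi(y)=\{y,Ty\}$. Then $\pi_N'=\pi_N^f$ for $f=\sum_{j<N}g_{Y_j,Y_j'}$. The summands are independent and symmetric given $\mathcal H$. Since $|Y_j-Y_j'|\le\delta$, Assumption 2 and (12) give
$$
\mathbb E\beta\le C\delta/\sqrt N. \tag{20}
$$

Fix $j$ with $N/2\le j<N$. For almost every $y\in\mathcal Q$, the function $|\nabla g_{y,Ty}|$ reaches $c\delta$ somewhere and is $C\delta$-Lipschitz. It is therefore at least $c\delta/2$ on a subset of $\Theta$ whose volume is bounded below. The joint density of $(\theta^*,Y_j)$ is bounded below on $\Theta\times\mathcal Q$. Hence, for constants $c_3,c_4>0$, the event
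$$
E_j=\{Y_j\in\mathcal Q,\ |\nabla g_{Y_j,TY_j}(\theta^*)|\ge c_3\delta\}
$$
has probability at least $c_4$. It is determined by $\theta^*$ and $\phi(Y_j)$.

Condition on $\theta^*$, on $\mathcal R_1,\dots,\mathcal R_{j-1}$, and on a two-point value $\phi(Y_j)=\{y,y'\}$. The two points have conditional probabilities $q,q'\ge c$. Let $P_y\propto e^{\ell(\cdot,y)}\widetilde\pi_{j-1}$, and let $r,r'$ be densities of $P_y^{\otimes B}$ and $P_{y'}^{\otimes B}$ with respect to a common measure. By Lemma 3, the conditional probability that $Y_j'\ne Y_j$ is
$$
\int\frac{2\,qr\,q'r'}{qr+q'r'}\ge\int\min(qr,q'r')\ge c\big\{1-d_{\mathrm{TV}}(P_y^{\otimes B},P_{y'}^{\otimes B})\big\}.
$$
Put $g=g_{y,y'}-g_{y,y'}(\theta^*)$, so that $|g(\theta)|\le C\delta|\theta-\theta^*|\le C$. Then
$$
\mathrm{KL}(P_y\,\|\,P_{y'})=\log\int e^gdP_y-\int g\,dP_y\le\int(e^g-1-g)\,dP_y\le C\delta^2\int|\theta-\theta^*|^2dP_y .
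$$
This holds for either ordering of the pair. We may thus take $y=Y_j$, for which $P_y=\widehat\pi_j$. Pinsker's and Jensen's inequalities give
$$
\mathbb P\big(|\nabla g_{Y_j,Y_j'}(\theta^*)|\ge c_3\delta\big)\ge\mathbb P(E_j,\ Y_j'\ne Y_j)\ge c\big(c_4-C\delta\sqrt{Bv}\big).
$$

Choose an admissible width $\delta\asymp1\wedge(Bv)^{-1/2}$ small enough that the last bracket is at least $c_4/2$. By Lemma 2, $\alpha\ge c\delta$ with probability at least $c$. For $N\ge N_0$, Lemma 6(c) and (20) give $\mathbb E\,d_{\mathrm{TV}}(\pi_N,\pi_N')\ge c\delta$. Lemma 3 proves part (a).

**Step 2: the lower bounds in part (b).** Write $\varepsilon=\operatorname{err}_N$. Lemma 6(a) and the boundedness of $\Theta$ give $v\le C(1/N+\varepsilon)$. Part (a) then implies
$$
\varepsilon\ge c\min\{\sqrt{N/B},\ B^{-1/3}\}.
$$
For $N\ge B^{1/3}$, this is the archive lower bound. The additional term for reservoir rules follows from (19) when $N\ge B^2$. When $N<B^2$, that term is at most $CB^{-1/3}$.

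**Step 3: the upper bounds in part (b).** Assumption 2 gives $\max_{1\le k\le3}\sup_\Theta|\nabla^kg_{y,y'}|\le C\|g_{y,y'}\|$. For a fixed small $\gamma$, the first term on the right of (14) can therefore be absorbed into the left side. Hence $\|g_{y,y'}\|\le C\operatorname{osc}_Sg_{y,y'}$.

It follows that (16) holds with $\delta=C(wB)^{-1/2}$, and the bound (17) becomes $C\{w+(wB)^{-1/2}\}$. Take $w=B^{-1/3}$ for the archive version and (18) for the reservoir version. The latter loses its state with probability at most $CB^{-1/3}$. If the value in (18) exceeds one, the claimed bound is trivial. ∎

### A.6 Proof of Theorem 3.4

**Step 1: interpolation.** We use three classical facts in each coordinate (see Trefethen, 2013, Theorems 8.1 and 15.2, for the first two).

- A bounded holomorphic function on a fixed Bernstein ellipse has geometrically decaying Chebyshev coefficients.
- Interpolation at $J+1$ Chebyshev points has supremum operator norm at most $1+\frac2\pi\log(J+1)$.
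- By Markov's polynomial inequality, differentiating a polynomial of degree $J$ on $[-1,1]$ multiplies its supremum norm by at most $J^2$.

The last two facts give the first bound below, for any function $g$ on $S$:
$$
\|\mathcal Ig\|\le CJ^{d+4}\max_S|g|,\qquad\|\mathcal I\ell_j(\cdot,y)-\ell_j(\cdot,y)\|\le Ce^{-cJ}. \tag{21}
$$
For the second, split the Chebyshev series of $\ell_j(\cdot,y)$ into the terms of degree at most $J$ in every variable and a remainder. Interpolation reproduces the former. The remainder is exponentially small together with its first two derivatives, and the first bound controls its interpolant. Choose $C_1$ so that $e^{-cJ}\le1/(NB)$.

**Step 2: nearly unbiased logarithms.** Let $M\sim\mathrm{Bin}(B,p)$ and $\lambda=Bp$. From $H(m)=\int_0^1(1-t^m)/(1-t)\,dt$,
$$
\mathbb EH(M)=\sum_{k=1}^B\frac{1-(1-p)^k}k=H(B)+\log p+\sum_{k>B}\frac{(1-p)^k}k .
$$
The last sum is at most $e^{-\lambda}/\lambda$. Also, $H(m)-\log(m+1)$ is within $1/(m+1)$ of Euler's constant. Lemma 1 therefore gives $\operatorname{Var}H(M)\le4/\lambda$.

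**Step 3: accumulation.** We may assume that $J^{2d+4}B^{-1/3}$ is below a small constant, since otherwise the theorem is trivial. As $|S|=(J+1)^d$, we then have
$$
\lambda_0:=\frac{wB}{3\kappa|S|}\ge J\ge\max\{1,\log(NB)\}.
$$
Consider the archive version, and define
$$
r_j(x)=H(M_j(x))-H(B)-\log\widehat\pi_j(\{x\}),\qquad x\in S .
$$
By (15) and Step 2, given $\mathcal G_{j-1}$ and $Y_j$, this variable has mean at most $1/(N\lambda_0)$ in absolute value and variance at most $4/\lambda_0$. Subtracting the conditional means leaves martingale differences. Thus, for $n\le N$,
$$
\mathbb E\max_{x\in S}\Big|\sum_{j<n}r_j(x)\Big|^2\le\frac{Cn|S|}{\lambda_0}\le Cn\,J^{2d}B^{-2/3}. \tag{22}
$$

On $S$, the functions $\log\widehat\pi_j(\{x\})$ and $\ell_j(x,Y_j)$ differ by a constant. Since $\mathcal I$ reproduces constants, the normalized continuous part of $\widehat\pi_n$ is $\pi_n^f$ with
$$
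f=\mathcal I\sum_{j<n}r_j+\sum_{j<n}\big\{\mathcal I\ell_j(\cdot,Y_j)-\ell_j(\cdot,Y_j)\big\}.
$$
We have $\alpha+\beta\le2\|f\|/\sqrt n$. By (21) and (22),
$$
\{\mathbb E(\alpha+\beta)^2\}^{1/2}\le CJ^{2d+4}B^{-1/3}.
$$
Lemma 6(a) and (b) bound the expected error of the continuous part by the same order. The atoms add at most $2\kappa B^{-1/3}$. The reservoir version loses its state with probability at most $Ne^{-wB/(3\kappa)}\le Ne^{-\lambda_0}\le1/B$. Since $J\le C\log(NB)$, the theorem follows. ∎
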